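# A short proof of the regret bound for causally abstracted bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** The AT-UCB algorithm of Dyer et al. (2025) uses a cheap causal abstraction to discard actions before running UCB on an expensive model. Its published analysis combines several auxiliary lemmas with the classical regret theorem for UCB. We give a shorter proof from first principles, in which one elementary inequality for the difference of two sample means controls both phases of the algorithm. Each abstract arm is compared with a single reference arm, and the regret is bounded on every sample path. The proof uses no conditioning and no earlier regret theorem. It gives the full bound, with both additive constants reduced.

## 1 Introduction

A planner choosing among costly interventions often has a coarse simulator as well as a detailed one. In an epidemic, for instance, the coarse model might rule out most lockdown policies before any detailed simulation is run. Dyer, Bishop, Calinescu, Wooldridge and Zennaro (2025) formalize this strategy as *abstract thresholding UCB* (AT-UCB). Their main result, Proposition 2 of that paper, shows that the logarithmic regret of UCB need only be paid for actions whose abstract images are nearly optimal.

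In this paper we prove that result by treating both phases of AT-UCB as comparisons between two sample means. We give (i) a self-contained proof of the regret bound, including its UCB part, with smaller constants, and (ii) a version, covered by the same proof, whose tuning needs no knowledge of the optimality gaps.

**Related Work** The only earlier proof of the bound that we know of is that of Dyer et al. (2025). It imports an estimate of Zennaro et al. (2024) and the UCB theorem of Lattimore and Szepesvári (2020, Theorem 7.1). Dyer et al. already apply two-sample tail bounds to the abstract phase, as is usual for uniform exploration (Bubeck et al., 2008). Counting the pulls of an arm beyond a fixed quota follows Auer et al. (2002). Appendix A gives further attributions.

## 2 Background

We recall the setting of Dyer et al. (2025). Structural causal models (Pearl, 2009) enter only through the reward distributions that their interventions induce.

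**Definition 1 (CMAB).** A causal multi-armed bandit consists of a structural causal model, a real reward variable $Y$, and a finite set $\mathcal A$ of interventions, called arms. Pulling $a$ returns an independent draw from $P(Y\mid a)$, whose mean is $\mu_a$. We fix an optimal arm $a_1$ and write $\Delta_a=\mu_{a_1}-\mu_a$.

**Definition 2 (CAMAB).** A causally abstracted bandit $\mathcal C$ consists of a base CMAB, an abstract CMAB, and an abstraction $\boldsymbol\alpha=(\tau,\omega)$. The map $\tau$ sends base outcomes to abstract outcomes, and $\omega:\mathcal A\to\mathcal A'$ sends base arms to abstract arms.

The abstract CMAB has reward $Y'$, $k'=|\mathcal A'|$ arms, an optimal arm $a_1'$, and gaps $\Delta'_b=\mu_{a_1'}-\mu_b$.

**Definition 3 (Abstraction measures).** With $W_2$ the 2-Wasserstein distance, the interventional consistency error and the reward discrepancy are
$$
e(\boldsymbol\alpha)=\max_{a\in\mathcal A}W_2\big(\tau(P(Y\mid a)),\,P(Y'\mid\omega(a))\big),\qquad
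s(\boldsymbol\alpha)=\max_{a\in\mathcal A}W_2\big(P(Y\mid a),\,\tau(P(Y\mid a))\big).
$$
Both are taken to be finite, and we put $\epsilon(\boldsymbol\alpha)=2(s(\boldsymbol\alpha)+e(\boldsymbol\alpha))$.

**Definition 4 (Cumulative regret).** A learner who makes $n'$ abstract pulls at cost $C$ each, and then pulls base arms $a^{(1)},\dots,a^{(n)}$, has regret
$$
\mathcal R_n(\mathcal C)=n'C+\mathbb E\sum_{t=1}^n\Delta_{a^{(t)}}.
$$

As in the original result, rewards are 1-subgaussian: a reward $R$ from any arm $x$ satisfies $\mathbb E e^{\lambda(R-\mu_x)}\le e^{\lambda^2/2}$ for all $\lambda\in\mathbb R$.

We draw an infinite sequence of rewards for each arm in advance, all independently, and let the $v$-th pull of an arm reveal the $v$-th term of its sequence. The average of the first $v$ terms for arm $x$ is $\hat\mu_{x,v}$, and its error is
$$
Z_{x,v}=\hat\mu_{x,v}-\mu_x .
$$
These variables are defined whether or not $x$ is ever pulled.

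Finally, we assume that $a_1'$ has a preimage under $\omega$. Dyer et al. use this implicitly, by choosing such a preimage in their proof. It is automatic under the usual requirement that $\omega$ be surjective (Rubenstein et al., 2017), and Section 4 shows that their bound fails without it.

## 3 Methods and theory

AT-UCB rests on the fact that the best base arm has a nearly optimal image. All proofs are in Appendix B.

**Proposition 1** (Dyer et al., 2025). *We have $\Delta'_{\omega(a_1)}\le\epsilon(\boldsymbol\alpha)$.*

It is therefore safe to ignore base arms that map into
$$
\mathcal D=\{b\in\mathcal A':\Delta'_b>\epsilon(\boldsymbol\alpha)\}.
$$
The algorithm estimates this set.

> **Algorithm 1: AT-UCB** (Dyer et al., 2025)
>
> **Input:** horizons $n$ and $n'=mk'$, for positive integers $n,m$; threshold $\varepsilon>0$; confidence parameter $\delta$.
>
> 1. Pull every abstract arm $m$ times.
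> 2. Discard $\hat{\mathcal D}=\{b\in\mathcal A':\hat\mu_{b,m}<\max_{c\in\mathcal A'}\hat\mu_{c,m}-\varepsilon\}$, and set $\hat{\mathcal A}=\omega^{-1}(\hat{\mathcal D}^c)$.
> 3. In each of $n$ rounds, pull an arm of $\hat{\mathcal A}$ with the largest index. An arm $a$ with $v\ge1$ previous pulls has index $\hat\mu_{a,v}+r_v$, where $r_v=\sqrt{2\log(1/\delta)/v}$. An unpulled arm has index $+\infty$.

Ties may be broken in any way. If $\hat{\mathcal A}$ is empty, any base arms may be played.

### 3.1 Regret analysis

We keep the original condition on the abstract horizon.

**Assumption 1.** The horizon $n'$ satisfies
$$
n'\ge4k'\log(nk')\max\Big\{\big(\epsilon(\boldsymbol\alpha)-\Delta'_{\omega(a_1)}\big)^{-2},\ \big(\min_{b\in\mathcal D}\Delta'_b-\epsilon(\boldsymbol\alpha)\big)^{-2}\Big\},
$$
where the second entry is omitted if $\mathcal D$ is empty.

We take $\delta=n^{-2}$. Dyer et al. do not display this value, but it is the one in the UCB theorem that they invoke.

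**Proposition 2.** *Under Assumption 1, Algorithm 1 with $\varepsilon=\epsilon(\boldsymbol\alpha)$ and $\delta=n^{-2}$ satisfies*
$$
\mathcal R_n(\mathcal C)\le n'C+2\sum_{a\in\omega^{-1}(\mathcal D^c)}\Delta_a+\sum_{\substack{a\in\omega^{-1}(\mathcal D^c)\\ \Delta_a>0}}\frac{16\log n}{\Delta_a}+\max_{a\in\mathcal A}\Delta_a. \tag{1}
$$

The original bound has $3\sum\Delta_a$ and $2\max\Delta_a$ in place of $2\sum\Delta_a$ and $\max\Delta_a$, so it follows from (1). The proof is simpler in three places.

- **Each abstract arm is compared once.** The original proof separately bounds the chance of losing $\omega(a_1)$ and the chance of keeping an arm of $\mathcal D$, and a further lemma controls the two resulting sums. But a discarded arm cannot be the empirical leader, so it need not be compared with $\omega(a_1)$. One comparison per arm suffices, always at the same tolerance.
- **The same inequality handles UCB.** The original proof cites the UCB theorem, whose proof has separate events for underestimating the best arm and overestimating a worse one. We subtract the two indices instead. This leaves a difference of sample means, as in the abstract phase.
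- **Nothing is conditioned on.** The original proof conditions on successful filtering and then passes from UCB on the random set $\hat{\mathcal A}$ to UCB on a fixed set. Our failure events do not refer to $\hat{\mathcal A}$, so this step disappears.

The proof also covers a tuning that requires only an upper bound on $\epsilon(\boldsymbol\alpha)$. Define the tolerance
$$
\gamma=2\sqrt{\log(nk')/m}.
$$

**Corollary 1.** *Let $m\ge1$ be arbitrary, and run Algorithm 1 with $\delta=n^{-2}$ and any positive $\varepsilon\ge\epsilon(\boldsymbol\alpha)+\gamma$. Then, without Assumption 1, the bound (1) holds with $\mathcal D$ replaced by $\{b:\Delta'_b\ge\varepsilon+\gamma\}$.*

## 4 Examples

Two examples show that the conventions made explicit above cannot be omitted from the original statement. In both, rewards are deterministic, $\tau$ is the identity on rewards, $n=1000$, and the base arms $a_1,a_2$ pay $1,0$. In both, $\epsilon(\boldsymbol\alpha)=2$ and the original bound equals $n'C+5+16\log n<n'C+116$.

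First suppose that $a_1'$ has no preimage. Let $\omega(a_1)$, $\omega(a_2)$ and a third abstract arm pay $0$, $1$ and $5/2$. Assumption 1 holds when $n'\ge48\log(3n)$. However, $\hat{\mathcal A}=\{a_2\}$, so the regret is $n'C+1000$.

Next suppose that $\delta$ is unrestricted. Take a single abstract arm paying $0$, so that Assumption 1 holds when $n'\ge\log n$. For small enough $\delta$ we have $r_v-r_{v+1}>1$ for all $1\le v\le n$. UCB then always chooses a least-pulled arm, and the regret is $n'C+500$.

## 5 Conclusion

The regret bound for AT-UCB follows from Proposition 1 and two uses of one tail inequality. Corollary 1 removes the need to know the abstract gaps, at the price of retaining more arms. An upper bound on the abstraction error is still required, and we make no claim that the constants in (1) are optimal.

## References

P. Auer, N. Cesa-Bianchi and P. Fischer. Finite-time analysis of the multiarmed bandit problem. *Machine Learning*, 47:235–256, 2002.

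S. Bubeck, R. Munos and G. Stoltz. Pure exploration for multi-armed bandit problems. arXiv:0802.2655, 2008.

J. Dyer, N. Bishop, A. Calinescu, M. Wooldridge and F. M. Zennaro. Using causal abstractions to accelerate decision-making in complex bandit problems. arXiv:2509.04296, 2025.

S. S. Gupta. On some multiple decision (selection and ranking) rules. *Technometrics*, 7:225–245, 1965.

K. Kandasamy, G. Dasarathy, J. Schneider and B. Póczos. The multi-fidelity multi-armed bandit. *NeurIPS*, 2016.

V. Krishnamurthy. Why most optimism bandit algorithms have the same regret analysis: a simple unifying theorem. arXiv:2512.18409, 2025.

T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

B. Mason, L. Jain, A. Tripathy and R. Nowak. Finding all $\epsilon$-good arms in stochastic bandits. *NeurIPS*, 2020.

B. L. Nelson, J. Swann, D. Goldsman and W. Song. Simple procedures for selecting the best simulated system when the number of alternatives is large. *Operations Research*, 49:950–963, 2001.

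J. Pearl. *Causality*. Cambridge University Press, second edition, 2009.

P. K. Rubenstein, S. Weichwald, S. Bongers, J. M. Mooij, D. Janzing, M. Grosse-Wentrup and B. Schölkopf. Causal consistency of structural equation models. *UAI*, 2017.

F. M. Zennaro, N. Bishop, J. Dyer, Y. Felekis, A. Calinescu, M. Wooldridge and T. Damoulas. Causally abstracted multi-armed bandits. *UAI*, 2024.

## A Further literature review

**Causal abstraction.** The estimate $|\mu_a-\mu_{\omega(a)}|\le s(\boldsymbol\alpha)+e(\boldsymbol\alpha)$, reproved below, is Proposition 4.1 of Zennaro et al. (2024). Our proof of Proposition 1 is that of Dyer et al. (2025) with their intermediate lemma on gaps removed.

**Screening.** Keeping the arms within a fixed distance of the empirical leader is the subset selection rule of Gupta (1965). Nelson et al. (2001) combine screening with a second selection stage by adding the two error probabilities. Mason et al. (2020) also certify a bad arm through a single better arm, and they allow a slack like the one in Corollary 1. Kandasamy et al. (2016) use cheap biased observations to avoid expensive pulls, with a different algorithm and notion of regret.

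**UCB.** Drawing rewards in advance and testing a suboptimal arm at one fixed sample size both follow Lattimore and Szepesvári (2020, Chapters 4 and 7). Auer et al. (2002) start from the same kind of index comparison as we do, but split it into one-arm events. The unified treatment of Krishnamurthy (2025) also works with one-arm concentration. We have not seen the unsplit form of Step 2 below in print, although it is elementary enough to be folklore.

## B Further mathematical results and proofs

The only concentration result we need is the standard Chernoff bound for two sample means.

**Lemma 1.** *For distinct arms $x,y$, fixed integers $u,v\ge1$, and $z\ge0$,*
$$
\mathbb P(Z_{x,u}-Z_{y,v}\ge z)\le\exp\Big(-\frac{z^2}{2(1/u+1/v)}\Big).
$$

*Proof.* Put $\sigma^2=1/u+1/v$. Independence and subgaussianity give $\mathbb E e^{\lambda(Z_{x,u}-Z_{y,v})}\le e^{\lambda^2\sigma^2/2}$. Apply Markov's inequality with $\lambda=z/\sigma^2$. ∎

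We next locate the image of the best base arm.

**Proposition 1 (restated).** *We have $\Delta'_{\omega(a_1)}\le\epsilon(\boldsymbol\alpha)$.*

*Proof.* Every coupling $(V,W)$ of two laws satisfies $|\mathbb EV-\mathbb EW|\le(\mathbb E(V-W)^2)^{1/2}$, so their means differ by at most their $W_2$ distance. Applying this to both pairs in Definition 3 gives $|\mu_a-\mu_{\omega(a)}|\le\epsilon(\boldsymbol\alpha)/2$ for every $a\in\mathcal A$. Choose $a$ with $\omega(a)=a_1'$. Then
$$
\mu_{a_1'}\le\mu_a+\tfrac12\epsilon(\boldsymbol\alpha)\le\mu_{a_1}+\tfrac12\epsilon(\boldsymbol\alpha)\le\mu_{\omega(a_1)}+\epsilon(\boldsymbol\alpha).\qquad∎
$$

We can now prove the regret bound.

**Proposition 2 (restated).** *Under Assumption 1, Algorithm 1 with $\varepsilon=\epsilon(\boldsymbol\alpha)$ and $\delta=n^{-2}$ satisfies (1).*

*Proof.* Write $w=\omega(a_1)$, and recall that $\gamma^2=4\log(nk')/m$ and $r_v^2=4\log(n)/v$. Since $\Delta'_w\le\varepsilon$ by Proposition 1, Assumption 1 gives
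$$
\Delta'_w\le\varepsilon-\gamma,\qquad \Delta'_b\ge\varepsilon+\gamma\quad\text{for all }b\in\mathcal D. \tag{2}
$$

*Step 1: abstract arms.* Give each abstract arm $b\ne w$ a reference arm $b^*$, namely $a_1'$ if $b\in\mathcal D$ and $w$ otherwise. In both cases $b^*\ne b$. By Lemma 1, the event
$$
F=\bigcup_{b\ne w}\{Z_{b,m}-Z_{b^*,m}\ge\gamma\}
$$
has probability at most $k'e^{-m\gamma^2/4}=1/n$. Outside $F$, (2) shows that every $b\ne w$ satisfies
$$
\hat\mu_{b,m}-\hat\mu_{b^*,m}<\Delta'_{b^*}-\Delta'_b+\gamma\le
\begin{cases}-\varepsilon,&b\in\mathcal D,\\ \phantom{-}\varepsilon,&b\notin\mathcal D.\end{cases}
$$
By the first case, all of $\mathcal D$ is discarded. An empirical leader is never discarded, so it lies outside $\mathcal D$. It is then either $w$ itself or, by the second case, less than $\varepsilon$ ahead of $w$. Hence $w$ is kept, and
$$
a_1\in\hat{\mathcal A}\subseteq\omega^{-1}(\mathcal D^c)\qquad\text{outside }F. \tag{3}
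$$

*Step 2: base arms.* Fix a base arm $a$ with $\Delta_a>0$, and set $u=u_a=\lfloor16\log(n)/\Delta_a^2\rfloor+1$, so that $\Delta_a\ge2r_u$. For every $v\ge1$,
$$
(r_u+r_v)^2\ge r_u^2+r_v^2=4\log(n)\,(1/u+1/v).
$$
By Lemma 1, the event
$$
F_a=\bigcup_{v=1}^n\{Z_{a,u}-Z_{a_1,v}\ge r_u+r_v\}
$$
therefore has probability at most $n\cdot n^{-2}=1/n$.

Suppose that $a_1\in\hat{\mathcal A}$ and that $a$ is pulled a $(u+1)$-th time. In that round the index of $a$ is finite and at least that of $a_1$. So $a_1$ has been pulled some number $v\in\{1,\dots,n\}$ of times, and $\hat\mu_{a,u}+r_u\ge\hat\mu_{a_1,v}+r_v$. Rearranging,
$$
Z_{a,u}-Z_{a_1,v}\ge\Delta_a-r_u+r_v\ge r_u+r_v ,
$$
so $F_a$ occurs. Thus, outside $F\cup F_a$, arm $a$ is pulled at most $u_a$ times.

*Step 3: summation.* Let $S=\{a\in\omega^{-1}(\mathcal D^c):\Delta_a>0\}$. By (3), only arms of $S$ contribute regret outside $F$. There are $n$ pulls in all, so on every sample path
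$$
\sum_{t=1}^n\Delta_{a^{(t)}}\le n\mathbf 1_F\max_{a\in\mathcal A}\Delta_a+\sum_{a\in S}\Delta_a\,(u_a+n\mathbf 1_{F_a}).
$$
Each indicator has expectation at most $1/n$, and $\Delta_a(u_a+1)\le2\Delta_a+16\log(n)/\Delta_a$. Taking expectations and adding $n'C$ gives (1). ∎

*Proof of Corollary 1.* Steps 1–3 apply to any $\varepsilon>0$ and any set $\mathcal D\subseteq\mathcal A'$ satisfying (2). Here the first inequality of (2) follows from Proposition 1 and $\varepsilon\ge\epsilon(\boldsymbol\alpha)+\gamma$. The second is the definition of the replacement set. ∎
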